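# A short proof of global convergence of the Lukšan–Vlček variable metric method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the convergence theorem of Lukšan and Vlček: if their variable metric method is applied with zero tolerance to a convex function on $\mathcal{R}^N$ and the iterates are bounded, then the last iterate, or else every cluster point, is a global minimizer. A single contradiction argument covers all outcomes of the algorithm. It also closes a gap in the original report.

**Keywords**

Convex nonsmooth minimization, bundle methods, variable metric, null steps, global convergence

## 1 Introduction

We consider minimization of a convex function $f:\mathcal{R}^N\to\mathcal{R}$ whose value and one subgradient are available at every point. Lukšan and Vlček 1998 proposed a variable metric (VM) method for this problem, in which the quadratic program of bundle methods is reduced to an aggregation of three subgradients. They derived its global convergence (their Theorem 1) from seven lemmas. We call their paper *the report*; we have not compared it with the journal version.

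The method was later extended to nonconvex functions (Vlček and Lukšan 2001), to large problems (Haarala, Miettinen and Mäkelä 2007) and to manifolds (Tang, Xing, Huang and Jian 2024). The last of these papers still relies on the quadratic estimate given in Lemma 5 of the report. Compact analyses exist for proximal bundle methods (see Correa and Lemaréchal 1993, Du and Ruszczyński 2016, Díaz and Grimmer 2021), but their metric is a multiple of the identity. Here the matrix changes during null steps, and no bounds on it are imposed from one iteration to the next. We know of no earlier simplified proof for this method.

Our proof assumes that some point is better than all iterates by a fixed amount. Then the aggregate subgradient and the predicted descent cannot be small together. It follows that every iteration ends with a descent step and that the total descent is infinite, which is absurd.

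Several ingredients are borrowed. Treating the aggregate as an affine minorant is standard (see Kiwiel 1983, Correa and Lemaréchal 1993), and so is bounding the predicted descent from below by means of a better point (see e.g. Díaz and Grimmer 2021). Control of the matrices by their traces comes from Lemma 6 of the report. Comparison of the optimal aggregation with a fixed weight is used for proximal bundle methods in Liang and Monteiro 2021. It leads to the usual recursion of the method of Frank and Wolfe 1956 (see Liang 2024 for the connection). Our contribution is the reduction of the theorem to one contradiction, together with the telescoping estimate (3.6), which makes an upper bound on the aggregate subgradients unnecessary.

Section 2 states the method and Section 3 proves the theorem. Section 4 checks that the particular rules of the report are covered, and Section 5 compares the two proofs.

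## 2 Statement of the method

The iterations are numbered by $k$, and the trial steps within one iteration by $j$. Quantities indexed by $j$ belong to the current iteration, and we omit their dependence on $k$. The stepsizes and the first matrix of each iteration are left free, so the algorithm of the report is a special case of the following one. As in the original theorem, the stopping tolerance is zero.

**Algorithm 1.**

*Data:* Numbers $0<t_{min}<1<t_{max}$, $c_1\in(0,1/2)$, $\varrho\in(0,1)$ and an integer $L\ge1$.

*Step 0: Initiation.* Take $x_1\in\mathcal{R}^N$, $\varrho_1=\varrho$ and $k=1$.

*Step 1: New iteration.* Take $g_1\in\partial f(x_k)$ and a symmetric positive definite matrix $\check H_1$. Put $(\tilde g_1,\tilde\alpha_1)=(g_1,0)$ and $j=1$.

*Step 2: Correction.* If

$$\tilde g_j^T\check H_j\tilde g_j+2\tilde\alpha_j<\varrho_k|\tilde g_j|^2, \tag{2.1}$$

or if $\check H_j$ has just been produced by a guarded update (see Step 7), make the *correction* $H_j=\check H_j+\varrho_kI$. Otherwise put $H_j=\check H_j$. Define

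$$\varphi_j(g,\alpha)=g^TH_jg+2\alpha,\qquad w_j=\varphi_j(\tilde g_j,\tilde\alpha_j).$$

*Step 3: Stopping test.* Stop if $w_j=0$.

*Step 4: Trial point.* Take $t_j\in[t_{min},t_{max}]$, put $d_j=-H_j\tilde g_j$ and $y_{j+1}=x_k+t_jd_j$, and take $g_{j+1}\in\partial f(y_{j+1})$.

*Step 5: Descent step.* If

$$f(x_k)-f(y_{j+1})\ge c_1t_jw_j, \tag{2.2}$$

put $x_{k+1}=y_{j+1}$, $\bar w_k=w_j$, $a_k=|\tilde g_j|$ and

$$\varrho_{k+1}=\varrho\min[a_k,1/a_k]/(k+1), \tag{2.3}$$

increase $k$ by one and return to Step 1.

*Step 6: Null step.* Put

$$\alpha_{j+1}=(f(x_k)-f(y_{j+1}))/t_j+d_j^Tg_{j+1}. \tag{2.4}$$

Let $(\tilde g_{j+1},\tilde\alpha_{j+1})$ minimize $\varphi_j$ over the convex hull of $(g_1,0)$, $(g_{j+1},\alpha_{j+1})$ and $(\tilde g_j,\tilde\alpha_j)$.

*Step 7: Symmetric rank one update.* Put $u_j=g_{j+1}-g_1$ and $v_j=H_ju_j-t_jd_j$. If $\tilde g_j^Tv_j<0$, put $S_j=v_jv_j^T/u_j^Tv_j$ and make the *update* $\check H_{j+1}=H_j-S_j$, subject to one restriction. Once $L$ corrections have been made in the current iteration, the update is allowed only if

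$$N\varrho_k\le \mathrm{Tr}\,S_j,\qquad \varrho_k|\tilde g_{j+1}|^2\le\tilde g_{j+1}^TS_j\tilde g_{j+1}, \tag{2.5}$$

and it is then called *guarded*. If no update is made, put $\check H_{j+1}=H_j$. Increase $j$ by one and return to Step 2.

Three facts hold by induction along the run, and they show that the algorithm is well defined.

First, all matrices $\check H_j$ and $H_j$ are positive definite. At an update we have $u_j=H_j^{-1}v_j-t_j\tilde g_j$ and $\tilde g_j^Tv_j<0$, so $u_j^Tv_j>v_j^TH_j^{-1}v_j>0$. The Cauchy inequality $(z^Tv_j)^2\le(z^TH_jz)(v_j^TH_j^{-1}v_j)$ then gives $0\le z^TS_jz<z^TH_jz$ for $z\ne0$.

Second, $\alpha_{j+1}\ge0$ by the subgradient inequality at $y_{j+1}$, and hence $\tilde\alpha_j\ge0$. Whether or not a correction is made, Step 2 therefore yields

$$w_j\ge2\tilde\alpha_j\ge 0,\qquad w_j\ge\varrho_k|\tilde g_j|^2. \tag{2.6}$$

Third, a descent step strictly decreases $f$, so its direction is nonzero. Thus $a_k>0$ and $\varrho_{k+1}>0$.

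## 3 Global convergence of the method

We use the fact that a convex function $f:\mathcal{R}^N\to\mathcal{R}$ is continuous (see Rockafellar 1970, Corollary 10.1.1). Its subgradients are consequently bounded on bounded sets, since $|g|\le f(y+g/|g|)-f(y)$ for $0\neq g\in\partial f(y)$.

**Lemma 1.** *For all generated indices $k$, $j$ and all $z\in\mathcal{R}^N$,*

$$f(x_k)-f(z)\le|x_k-z|\,|\tilde g_j|+t_{max}w_j/2. \tag{3.1}$$

**Proof.** The pairs $(g,\alpha)$ satisfying

$$f(z)\ge f(x_k)+(z-x_k)^Tg-t_{max}\alpha$$

form a half-space, which contains $(g_1,0)$. It also contains each $(g_{j+1},\alpha_{j+1})$, because $\alpha_{j+1}\ge0$ and, by (2.4),

$$f(z)\ge f(y_{j+1})+(z-y_{j+1})^Tg_{j+1}=f(x_k)+(z-x_k)^Tg_{j+1}-t_j\alpha_{j+1}.$$

Being convex, it contains each $(\tilde g_j,\tilde\alpha_j)$. Now use $\tilde\alpha_j\le w_j/2$. □

**Lemma 2.** *If the $k$-th iteration makes no descent step, then $\inf_jw_j=0$.*

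**Proof.** This is clear if the algorithm stops, so suppose that there are infinitely many null steps. We claim that for all large $j$

$$\mathrm{Tr}\,H_{j+1}\le\mathrm{Tr}\,H_j,\qquad w_{j+1}\le\varphi_j(\tilde g_{j+1},\tilde\alpha_{j+1}). \tag{3.2}$$

If $H_{j+1}$ is obtained without correction, it equals $H_j$ or $H_j-S_j$, and (3.2) holds. After a guarded update we have $H_{j+1}=H_j-S_j+\varrho_kI$, and (3.2) is exactly (2.5). Only the first $L$ corrections fall outside these two cases. Indeed, from the $L$-th correction on, every change of the matrix ends by adding $\varrho_kI$ to a positive definite matrix. So $H_j-\varrho_kI$ remains positive definite, and a matrix that was not updated cannot satisfy (2.1). This proves the claim.

Since (2.2) fails in a null step, (2.4) and the definition of $w_j$ give

$$\alpha_{j+1}-d_j^Tg_{j+1}<c_1w_j,\qquad \tilde\alpha_j-d_j^T\tilde g_j=\tilde\alpha_j+\tilde g_j^TH_j\tilde g_j\ge w_j/2.$$

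Put $e_j=g_{j+1}-\tilde g_j$. By (3.2) and the minimization in Step 6, for all large $j$ and all $\lambda\in[0,1]$,

$$\begin{aligned}
w_{j+1}&\le\varphi_j\big(\tilde g_j+\lambda e_j,\ \tilde\alpha_j+\lambda(\alpha_{j+1}-\tilde\alpha_j)\big)\\
&=w_j+2\lambda\big[(\alpha_{j+1}-d_j^Tg_{j+1})-(\tilde\alpha_j-d_j^T\tilde g_j)\big]+\lambda^2e_j^TH_je_j\\
&\le w_j-\lambda(1-2c_1)w_j+\lambda^2e_j^TH_je_j.
\end{aligned} \tag{3.3}$$

The choice $\lambda=0$ shows that $w_j$ is eventually nonincreasing, with a limit $w\ge0$. The vectors $\tilde g_j$ are then bounded by (2.6), and the positive definite matrices $H_j$ are bounded by (3.2). Hence the points $y_{j+1}$ and their subgradients $g_{j+1}$ are bounded, so $e_j^TH_je_j\le M$ for some $M$. Letting $j\to\infty$ in (3.3), we get $(1-2c_1)w\le\lambda M$ for every $\lambda\in(0,1]$. Thus $w=0$. □

**Theorem 1.** *Let Algorithm 1 be applied to a convex function $f:\mathcal{R}^N\to\mathcal{R}$, and let $\{x_k\}$ be bounded, as it is when $\{x\,|\,f(x)\le f(x_1)\}$ is bounded. If there is a last iterate, because the algorithm stops or makes infinitely many consecutive null steps, then this iterate is a global minimizer of $f$. If there is no last iterate, then all cluster points of $\{x_k\}$ are global minimizers of $f$.*

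**Proof.** The values $f(x_k)$ decrease and $f$ is continuous, so $f$ takes the value $\inf_kf(x_k)$ at the last iterate or at any cluster point. Suppose, contrary to the assertion, that $\delta=\inf_kf(x_k)-f(z)>0$ for some $z$. Put $R=\sup_k|x_k-z|+t_{max}/2$ and $\eta=\min[1,\delta/R]$. By Lemma 1,

$$\max[\,|\tilde g_j|,w_j\,]\ge\eta\quad\text{for all generated } k \text{ and } j. \tag{3.4}$$

Together with (2.6), this gives $w_j\ge\min[\eta,\varrho_k\eta^2]>0$ throughout the $k$-th iteration. By Lemma 2, every iteration therefore ends with a descent step. Summing (2.2), we obtain

$$c_1t_{min}\sum_{k=1}^\infty\bar w_k\le f(x_1)-f(z)<\infty. \tag{3.5}$$

In particular $\bar w_k\to0$, so (3.4) gives $a_k\ge\eta$ for all $k$ from some index $m$ on. For these $k$ we have $\min[a_k,1/a_k]\ge\eta^2/a_k$. Put $b_k=a_k/k$. Then (2.6), (2.3) and $(b_{k+1}-b_k)^2\ge0$ yield

$$\frac{\bar w_{k+1}}{\varrho\eta^2}\ge\frac{a_{k+1}^2}{(k+1)a_k}\ge\frac{b_{k+1}^2}{b_k}\ge2b_{k+1}-b_k\ge\frac{\eta}{k+1}+b_{k+1}-b_k. \tag{3.6}$$

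The sum of the right-hand sides over $m\le k\le n$ is at least $\eta\sum_{k=m}^n1/(k+1)-b_m$, which tends to infinity with $n$. This contradicts (3.5). □

## 4 Implementation

It remains to match the rules of the report with Algorithm 1. Its indicator $i_C$ equals one once $L$ corrections have been made in the current iteration, and its test $i_C=i_U=1$ says that a guarded update has just been made. Its conditions (2.9) are our (2.5), and its minimization over three multipliers is our Step 6.

The report selects a stepsize in $[t_{min},t_{max}]$, or doubles the previous one if that is below $t_{max}/2$. Step 4 allows both. The formula for the direction is not repeated in the doubling branch. We read it as $d_j=-H_j\tilde g_j$, as it is defined in Section 2 of the report and used in its Lemma 1.

After a descent step, the report keeps the last matrix $H$, multiplies it by a positive number, or applies the BFGS update with the last stepsize $t$, direction $d$ and subgradient difference $u$. The BFGS update is used only when $u^Td>0$, and it has the well-known product form

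$$V^THV+t\,dd^T/u^Td,\qquad V=I-ud^T/u^Td.$$

Both terms are positive semidefinite, and $Vz=z$ whenever $d^Tz=0$, so the sum is positive definite. Thus Step 1 allows all three choices, and Theorem 1 contains the theorem of the report.

## 5 Comparison of the proofs

The argument above differs from the original one in the following respects.

- Finite termination, infinitely many null steps and infinitely many descent steps no longer need separate optimality arguments (Lemmas 4 and 7 and Theorem 1 of the report). All three are excluded by (3.4), and no subsequence of aggregate subgradients is extracted.
- The aggregate is never expanded in terms of past subgradients (Lemmas 2 and 3 of the report). It is enough that it stays in one half-space.
- The quadratic estimate of Lemma 5 of the report is not needed, nor are the matrix square roots and the explicit decrement of $w_j$. They are replaced by passing to the limit in (3.3) with a fixed weight.
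- A gap is closed. From a lower bound $a_k>\delta$, the report infers $\varrho_k\ge\varrho\min[1/\delta,\delta]/k$. By (2.3), this inference requires an upper bound on $a_k$, which the report does not establish. Boundedness of $\{x_k\}$ does not directly supply one, because the aggregates contain subgradients at rejected trial points. Estimate (3.6) uses the lower bound alone.
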